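\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\top}
\newcommand{\I}{\mathbf{I}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{\LARGE\textbf{A 3\,dB Threshold for Co-Designing Passivity Indices and Affinely Constrained Interconnections}}
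\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical dissipativity-based design first gives each subsystem a pair of passivity indices and then synthesizes the interconnection by a linear matrix inequality (LMI). We determine how close a tractable method can come to choosing both together. Suppose that each subsystem offers a finite menu of scalar index pairs with a shortage of input passivity, and that its incoming gains range over an affine set, such as the set defined by physical lines and permitted communication links. We show that one LMI, followed by a least-squares step at each subsystem, meets every quadratic specification that some joint design meets with gain margin $\sqrt2$, about 3\,dB. For every smaller margin the task is NP-hard, already with two pairs per menu, when general affine sets and port dimensions are allowed. If each subsystem also selects one of $q$ wirings, the threshold is exactly $\sqrt{2q}$. We then classify compact menus. Each index pair defines a disc in the complex plane. Joint design has an exact convex formulation if the union of these discs is convex, and otherwise it is NP-hard for bounded-degree networks with ten-dimensional ports. With matrix-valued output indices, the task is NP-hard for every constant margin. The design guarantee extends to noisy data, relative to designs certified with one uncertainty multiplier per subsystem.
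\end{abstract}

\section{Introduction}
Microgrids, vehicle platoons and other large networks are assembled from subsystems whose models are often nonlinear, private or known only through data. Dissipativity theory \cite{Willems,MoylanHill,Arcak} lets a designer replace each model by a short certificate, most often a pair of passivity indices, and design the network from the certificates alone. A subsystem, however, can usually attain many incomparable pairs. The best pair depends on the interconnection, and the best interconnection depends on the pairs. Can the two be chosen together efficiently, and if not, how much must be given up?

Each half of this problem is understood. For a fixed interconnection, the search over supply rates is convex \cite{Meissen}. For fixed supply rates with a positive definite input block, interconnection synthesis is an LMI problem \cite[Prop.~2]{Source}. Recent work also treats the joint design of dissipative controllers and sparse communication \cite{Jang}, matrix-valued passivity indices \cite{Ru}, and the conservatism of distributed certificates \cite{Peng}. The combined problem is a non-convex matrix inequality. Such problems are NP-hard in general \cite{Toker,Blondel}, but this does not decide which subsystems cause the difficulty or how well the optimum can be approximated. Constant-factor guarantees are known for robust analysis, notably the matrix cube theorem \cite{Cube}. We know of none for the joint choice of indices and interconnection.

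The closest work is that of Welikala, Song, Lin and Antsaklis \cite{Source}. They avoid iteration by solving one local LMI per subsystem and then one global LMI, from either models or data. Since the local choice can make the global stage infeasible, they add necessary conditions for global feasibility to the local stage. Those conditions are not sufficient, and the distance from the joint optimum is left open.

This paper gives a procedure that is also non-iterative, has a guarantee independent of the network, and is optimal in the worst case unless $\mathrm{P}=\mathrm{NP}$. Each subsystem reports a menu of certificates. The global LMI designs a separate row of gains for every menu entry. Each subsystem then fits a straight line to its rows and reads off one certificate and one row.

\paragraph*{\textbf{Contributions}}
For constraints that act on the incoming gains of each subsystem separately (As.~\ref{as:rows}), we prove the following.
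\begin{enumerate}
\item With finite menus of scalar certificates and $q$ affine wirings per subsystem, one LMI finds a certified design whenever a joint design with margin $\sqrt{2q}$ exists (Th.~\ref{th:main}). Prop.~\ref{pr:data} is the data-driven version.
\item For general affine wirings and port dimensions, $\sqrt{2q}$ cannot be lowered unless $\mathrm{P}=\mathrm{NP}$ (Th.~\ref{th:tight}).
\item For $q=1$, joint design is exactly convex for every compact menu whose discs have a convex union (Prop.~\ref{pr:convex}). For every other compact menu it is NP-hard with ten-dimensional ports (Th.~\ref{th:dichotomy}).
\item Exact design remains NP-hard, for a particular menu, when each gain is either prescribed or free (Prop.~\ref{pr:pattern}). With diagonal $2\times2$ output weights, no constant margin removes the hardness (Prop.~\ref{pr:matrix}).
\end{enumerate}

\paragraph*{\textbf{Organization}}
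Section~\ref{sec:pre} formulates the problem and collects the lemmas. Section~\ref{sec:design} presents the design procedure, and Sec.~\ref{sec:limits} proves the lower bounds. Section~\ref{sec:data} treats noisy data. Section~\ref{sec:app} gives applications, and Sec.~\ref{sec:end} concludes.

\paragraph*{\textbf{Notations}}
We write $\N_N\triangleq\{1,\dots,N\}$ and $\G(A)\triangleq A^\T A$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. Inequalities between symmetric matrices refer to definiteness, $\star$ marks a block given by symmetry, and $\one$ is the all-ones vector. The closed disc in $\C$ with center $c\in\R$ and radius $r>0$ is $D(c,r)$.

\section{Preliminaries}\label{sec:pre}

\subsection{Dissipativity}
Consider a subsystem, with its local controller in place,
\[
x(t+1)=f(x(t),u(t)),\qquad y(t)=h(x(t),u(t)),
\]
where $u$ and $y$ have the same dimension, called the \emph{port dimension}. It is \emph{dissipative} with a given supply rate if the increments of some nonnegative storage function never exceed that rate. It has \emph{passivity indices} $(\nu,\rho)$ if the rate is $-\nu|u|^2+u^\T y-\rho|y|^2$. When $\nu<0$ and $\nu\rho<1/4$, this rate is a positive multiple of
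\begin{equation}\label{eq:supply}
S_{c,r}(u,y)\triangleq r^{-2}|u-cy|^2-|y|^2,
\end{equation}
where
\begin{equation}\label{eq:cr}
c=\frac1{2\nu},\qquad r=\frac{\sqrt{1-4\nu\rho}}{2|\nu|}.
\end{equation}
Thus the $L_2$-gain from $u-cy$ to $y$ is at most $1/r$, which is the classical conic-sector description \cite{Zames}. The range $\nu<0<\rho$ used in \cite{Source} corresponds to $c<0$ and $r>|c|$. We allow every $c\in\R$ and $r>0$, and call $(c,r)$ a \emph{certificate}.

\begin{definition}
A \emph{menu} is a nonempty compact set $\D\subset\R\times(0,\infty)$ of certificates, each attained by some local controller. Its \emph{gain region} is
\[
\Omega\triangleq\textstyle\bigcup_{(c,r)\in\D}D(c,r).
\]
We also set $R(c)\triangleq\max_{(c',r')\in\D}(r'-|c-c'|)$ and $\D^\downarrow\triangleq\{(c,r):0<r\le R(c)\}$.
\end{definition}

The set $\D^\downarrow$ describes the discs that lie inside a single disc of the menu.

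\subsection{Some Useful Lemmas}
The first lemma says that a larger disc is a stronger certificate.

\begin{lemma}\label{lm:dom}
If $D(c,r)\subseteq D(c',r')$, then $r'S_{c',r'}\le rS_{c,r}$.
\end{lemma}
\begin{proof}
We have $|u-c'y|\le|u-cy|+(r'-r)|y|$. Convexity of the square gives
\[
\frac{|u-c'y|^2}{r'^2}\le\frac r{r'}\,\frac{|u-cy|^2}{r^2}+\Big(1-\frac r{r'}\Big)|y|^2 .
\]
Subtract $|y|^2$ and multiply by $r'$.
\end{proof}

\begin{lemma}\label{lm:tangent}
Let $|\zeta|=1$, $\zeta\notin\R$ and $\lambda\in\C$. At most one disc $D(c,r)$ contains $\lambda$ and lies in the half-plane $\{z:\re\bar\zeta z\le\re\bar\zeta\lambda\}$.
\end{lemma}
\begin{proof}
Such a disc has $\re\bar\zeta(\lambda-c)\ge r\ge|\lambda-c|$, so $\lambda=c+r\zeta$. The imaginary part determines $r$, and then $c$ is determined.
\end{proof}

\begin{lemma}\label{lm:convex}
$\Omega$ is convex if and only if $\D^\downarrow$ is convex.
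\end{lemma}
\begin{proof}
A convex combination of two discs is the disc with the combined center and radius. Hence convexity of $\D^\downarrow$ implies convexity of $\Omega$.

Now let $\Omega$ be convex. Its support function in a unit direction $\zeta$ is $\phi(\re\zeta)$, where $\phi(t)\triangleq\max_{(c,r)\in\D}(ct+r)$. The pairs $(c,r)$ with $r>0$ and $ct+r\le\phi(t)$ on $[-1,1]$ form a convex set containing $\D^\downarrow$. It suffices to show that each such pair is in $\D^\downarrow$. After increasing $r$, we may assume that equality holds at some $t_0\in[-1,1]$.

If $|t_0|<1$, take a unit $\zeta$ with $\re\zeta=t_0$. Since $\Omega$ is compact and convex, it contains $D(c,r)$. Hence some menu disc contains $c+r\zeta$, and by Lm.~\ref{lm:tangent} that disc is $D(c,r)$.

If $t_0=1$, take $t_n\uparrow1$ and maximizers $(c_n,r_n)\in\D$ for $\phi(t_n)$. The inequalities $c_nt_n+r_n\ge ct_n+r$ and $c_n+r_n\le c+r$ give $c_n\le c$. A limit point $(c',r')\in\D$ therefore has $c'\le c$ and $c'+r'=c+r$, so $D(c,r)\subseteq D(c',r')$. The case $t_0=-1$ is symmetric.
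\end{proof}

We use the following known hardness results.

\begin{lemma}[\cite{AGH} for $d=2$, \cite{BWZ} in general]\label{lm:sat}
Fix integers $d\ge2$ and $1\le g\le k$ with $g/k<1-1/d$. Consider formulas whose variables take values in a set of size $d$ and whose clauses are lists of $k$ literals of the form ``$v\ne a$''. It is NP-hard to distinguish formulas for which some assignment makes at least $g$ literals true in every clause from formulas for which every assignment makes all literals of some clause false.
\end{lemma}

\begin{lemma}[\cite{Tovey,Lovasz}]\label{lm:np}
The following problems are NP-complete: $(3,4)$-SAT, in which every clause has three distinct variables and every variable occurs at most four times; and 2-colorability of 3-uniform hypergraphs.
\end{lemma}

\subsection{Networked Systems Design}
Consider subsystems $\Sigma_i$, $i\in\N_N$, with menus $\D_i$. Let $w$ be the disturbance, let $\xi$ stack $y_1,\dots,y_N$ and $w$, and write $y_i=E_i\xi$. The interconnection, assumed well posed, is
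\[
u_i=M_i\xi,\qquad i\in\N_N.
\]
We call $M_i$ the \emph{row} of $\Sigma_i$. The specification is dissipativity of the network with supply rate $\xi^\T\Psi\xi$, for a given symmetric $\Psi$. For example, $\Psi=\diag(-\I,\gamma^2\I)$ asks for $L_2$-gain at most $\gamma$ from $w$ to $y$.

\begin{assumption}\label{as:rows}
Each row $M_i$ may be chosen, independently of the other rows, from a union $\M_i^1\cup\dots\cup\M_i^q$ of nonempty affine sets, called \emph{wirings}.
\end{assumption}

\begin{remark}
One affine set can express prescribed physical couplings, forbidden links, unactuated coordinates and zero row sums. Hence $q=1$ covers design over any given graph of permitted links. Larger $q$ lets a subsystem choose among several sets of neighbors.
\end{remark}

\begin{definition}\label{df:margin}
A \emph{design} consists of $(c_i,r_i)\in\D_i$, an admissible row $M_i$ and a multiplier $p_i>0$ for each $i\in\N_N$. It has \emph{margin} $\sigma>0$ if
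\begin{equation}\label{eq:margin}
\sigma^2\sum_i\frac{p_i}{r_i^2}\,\G(M_i-c_iE_i)<W(p),
\end{equation}
where $W(p)\triangleq\Psi+\sum_ip_iE_i^\T E_i$. It is \emph{certified} if it has margin~$1$.
\end{definition}

Condition \eqref{eq:margin} says that $\sum_ip_iS_{c_i,r_i/\sigma}(u_i,y_i)<\xi^\T\Psi\xi$ for all $\xi\ne0$. For $\sigma=1$, the weighted sum of the local storage functions then proves the specification. This is the strict form of the test used in \cite{Arcak,Source}. Margin $\sigma$ means that the test still holds when every gain bound $1/r_i$ is multiplied by $\sigma$.

The lower bounds concern the \emph{stability problem}, in which $w$ is absent and $\Psi=\0$. Given certificates and rows, we call $y\ne0$ a \emph{witness} if $|M_iy-c_iy_i|\ge r_i|y_i|$ for all $i$. A witness rules out every proof of asymptotic stability that uses only the chosen certificates.

\begin{lemma}\label{lm:witness}
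If there is a witness, no multipliers make the design certified. Moreover, there are linear subsystems with the chosen certificates for which the network has a nonzero equilibrium.
\end{lemma}
\begin{proof}
Evaluating \eqref{eq:margin} at the witness gives the first claim. For the second, choose $\Delta_i$ with $\|\Delta_i\|\le1$ and $\Delta_i(M_iy-c_iy_i)=r_iy_i$. The system $y_i(t+1)=r_i^{-1}\Delta_i(u_i(t)-c_iy_i(t))$ has storage $|y_i|^2$ for $S_{c_i,r_i}$, and the witness is an equilibrium of the network.
\end{proof}

\section{Hierarchical Design of Networked Systems}\label{sec:design}

\subsection{Local Controller Design}
Each subsystem computes a finite menu without reference to the network, and stores one controller per entry. Any method may be used. For the linear subsystems of \cite{Source},
\[
x_i(t+1)=(A_i+B_iK_i)x_i(t)+u_i(t),\quad y_i(t)=C_ix_i(t),
\]
maximizing $r$ at a given center $c$ is a standard state-feedback $H_\infty$ problem for the state matrix $A_i+cC_i$.

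\begin{remark}
Committing to one certificate before seeing the network can lose an unbounded margin. Take $L\ge4$, the menu $\{(-1,L),(1-L^2,L^2)\}$, and a single subsystem with $u=\kappa y$ prescribed. For $\kappa=1$, the first entry gives every margin below $L/2$ and the second fails. For $\kappa=1-L^2$, the second entry gives every margin and the first fails.
\end{remark}

\subsection{Global Co-Design}
An \emph{option} $a$ of $\Sigma_i$ is a certificate $(c_{ia},r_{ia})\in\D_i$ together with a wiring index $m(a)\in\N_q$. We give each option its own multiplier $\pi_{ia}$ and its own scaled row $L_{ia}$, as in disjunctive convex programming \cite{Ceria}. For a fixed $\sigma>0$, consider the LMI problem
\begin{equation}\label{eq:lmi}
\begin{aligned}
\text{Find: }&\ \pi_{ia}>0,\quad L_{ia}\in\pi_{ia}\M_i^{m(a)},\\
\text{Sub. to: }&\ \bm{\diag(\sigma^{-2}\pi_{ia}r_{ia}^2\I)&Z\\ \star&W(p)}>0,
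\end{aligned}
\end{equation}
where $p_i\triangleq\sum_a\pi_{ia}$ and $Z$ stacks the blocks $L_{ia}-\pi_{ia}c_{ia}E_i$. The constraint on $L_{ia}$ is linear in $(L_{ia},\pi_{ia})$, and the size of \eqref{eq:lmi} is polynomial in the size of the data. With $M_{ia}\triangleq L_{ia}/\pi_{ia}$, a Schur complement turns \eqref{eq:lmi} into
\begin{equation}\label{eq:relaxed}
\sigma^2\sum_{i,a}\frac{\pi_{ia}}{r_{ia}^2}\,\G(M_{ia}-c_{ia}E_i)<W(p).
\end{equation}

\subsection{Local Selection}
A solution of \eqref{eq:lmi} spreads each subsystem over all of its options. Keeping the option of largest weight loses a factor that can grow with the menu. Instead, each subsystem proceeds as follows, where we omit the index $i$. Put $\omega_a\triangleq\pi_a/r_a^2$, $e_a\triangleq\bm{1&c_a}^\T$ and
\[
Q_m\triangleq\sum_{a:\,m(a)=m}\omega_ae_ae_a^\T,\qquad h_a\triangleq e_a^\T Q_{m(a)}^\dagger e_a,
\]
where $\dagger$ denotes the pseudoinverse. The subsystem selects an option $b$ minimizing $h_b/r_b^2$. It implements the local controller stored for $(c_b,r_b)$ and the row
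\begin{equation}\label{eq:round}
M\triangleq\sum_{a:\,m(a)=m(b)}\alpha_aM_a,\qquad
\alpha_a\triangleq\omega_ae_a^\T Q_{m(b)}^\dagger e_b .
\end{equation}
This row is the value at $c_b$ of the weighted least-squares line through the points $(c_a,M_a)$.

\begin{theorem}\label{th:main}
Let the menus be finite and let As.~\ref{as:rows} hold.
\begin{enumerate}
\item If a design with margin $\sigma$ exists, then \eqref{eq:lmi} is feasible.
\item For every solution of \eqref{eq:lmi}, the selection \eqref{eq:round} and the multipliers $p_i$ form a design with margin $\sigma/\sqrt{2q}$.
\end{enumerate}
In particular, if some design has margin $\sqrt{2q}$, the procedure with $\sigma=\sqrt{2q}$ returns a certified design for the same $\Psi$.
\end{theorem}
\begin{proof}
1) Give the option used by the design the weight $p_i$ and the row $M_i$. Give every other option any row from its wiring and a weight $\epsilon>0$. Since \eqref{eq:margin} is strict, \eqref{eq:relaxed} holds for small $\epsilon$.

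2) Fix a subsystem. For each wiring $m$,
\[
\sum_{a:\,m(a)=m}\omega_ah_a=\operatorname{tr}(Q_m^\dagger Q_m)=\operatorname{rank}Q_m\le2,
\]
which is the leverage identity of regression design \cite{KW}. Summing over $m$ gives $\sum_a\pi_ah_a/r_a^2\le2q$. Since $\sum_a\pi_a=p$, the minimizer $b$ satisfies
\begin{equation}\label{eq:lev}
p\,h_b/r_b^2\le2q .
\end{equation}

In the next two displays, sums run over $m(a)=m(b)$, and $Q\triangleq Q_{m(b)}$. Since $\omega_b>0$, the vector $e_b$ is in the range of $Q$. Therefore
\[
\sum_a\alpha_ae_a=QQ^\dagger e_b=e_b,\qquad
\sum_a\frac{\alpha_a^2}{\omega_a}=h_b .
\]
The first identity says that $\sum_a\alpha_a=1$ and $\sum_a\alpha_ac_a=c_b$. Hence $M$ belongs to the affine set $\M^{m(b)}$, and $M-c_bE=\sum_a\alpha_a(M_a-c_aE)$. By the Cauchy--Schwarz inequality,
\[
|(M-c_bE)\xi|^2\le h_b\sum_a\omega_a|(M_a-c_aE)\xi|^2
\]
for every $\xi$. Multiply by $p/r_b^2$, use \eqref{eq:lev}, and add the nonnegative terms of the other wirings. This gives
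\begin{equation}\label{eq:key}
\frac p{r_b^2}\,\G(M-c_bE)\le2q\sum_{\text{all }a}\frac{\pi_a}{r_a^2}\,\G(M_a-c_aE).
\end{equation}
Summing \eqref{eq:key} over the subsystems and using \eqref{eq:relaxed} yields \eqref{eq:margin} with $\sigma^2/(2q)$ in place of $\sigma^2$.
\end{proof}

\begin{remark}
Problem \eqref{eq:lmi} is linear in $\Psi$, so one may minimize $\gamma^2$. With $\sigma=\sqrt{2q}$, the infimal gain is no larger than that of the joint designs with margin $\sqrt{2q}$. A sparsity penalty may also be added, since a link unused by all options is unused in \eqref{eq:round}. We claim no bound on the value of that penalty after selection.
\end{remark}

\begin{remark}\label{rm:grid}
An infinite menu can be sampled. Let $\sigma>\sigma_0\triangleq\sqrt{2q}$, let $r_{\min}$ be the least radius in $\D$, and put
\[
\delta\triangleq\frac{r_{\min}(\sigma-\sigma_0)}{\sigma(1+\sigma_0)} .
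\]
Report $(c',R(c'))$ for the multiples $c'$ of $\delta$ with $R(c')>0$. These are valid certificates by Lm.~\ref{lm:dom}. Every $(c,r)\in\D$ has such a $c'$ with $|c-c'|\le\delta$ and $R(c')\ge r-\delta$, so $D(c,r/\sigma)\subseteq D(c',R(c')/\sigma_0)$. By Lm.~\ref{lm:dom}, margin $\sigma$ for the full menus implies margin $\sigma_0$ for the sampled ones.
\end{remark}

\subsection{Lossless Design for Convex Gain Regions}
When the gain regions are convex, a different scaling of the rows removes the loss altogether.

\begin{proposition}\label{pr:convex}
Suppose that every gain region is convex and each row $M_i$ ranges independently over a convex set $\M_i$. A certified design exists if and only if the following convex problem is feasible:
\begin{equation}\label{eq:convex}
\begin{aligned}
\text{Find: }&\ t_i>0,\quad(\bar c_i,p_i)\in t_i\D_i^\downarrow,\quad L_i\in t_i\M_i,\\
\text{Sub. to: }&\ \bm{\diag(p_i\I)&Z\\ \star&W(p)}>0,
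\end{aligned}
\end{equation}
where $Z$ stacks the blocks $L_i-\bar c_iE_i$. The rows are recovered as $M_i=L_i/t_i$, and the certificates as menu entries whose discs contain $D(\bar c_i/t_i,p_i/t_i)$.
\end{proposition}
\begin{proof}
The problem is convex by Lm.~\ref{lm:convex}. Under the substitution $c_i=\bar c_i/t_i$, $r_i=p_i/t_i$ and $M_i=L_i/t_i$, we have
\[
p_i^{-1}\G(L_i-\bar c_iE_i)=p_ir_i^{-2}\G(M_i-c_iE_i).
\]
Thus \eqref{eq:convex} is \eqref{eq:margin} with $\sigma=1$ and certificates taken from $\D_i^\downarrow\supseteq\D_i$. If $D(c_i,r_i)\subseteq D(c_i',r_i')$ with $(c_i',r_i')\in\D_i$, then Lm.~\ref{lm:dom} lets us replace $(c_i,r_i,p_i)$ by $(c_i',r_i',p_ir_i'/r_i)$.
\end{proof}

\begin{remark}\label{rm:frontier}
Let the menu be a continuous frontier $\rho(\nu)$ over a compact interval, with none of its discs inside another. Then $R(c)$ equals the radius in \eqref{eq:cr} on the interval of centers, where it is 1-Lipschitz, and continues with slopes $\pm1$ outside. Hence $\Omega$ is convex exactly when that radius is concave in $c$. Since \eqref{eq:cr} is a perspective transformation, this holds exactly when
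\[
\nu\mapsto\sqrt{1-4\nu\rho(\nu)}\quad\text{is concave.}
\]
Concavity of $\rho(\nu)$ itself is not enough (see Prop.~\ref{pr:pattern}).
\end{remark}

\section{Limits of Tractable Co-Design}\label{sec:limits}
All results in this section concern the stability problem with rational affine constraints. The \emph{normalized matrix} of a design has block rows $(M_i-c_iE_i)/r_i$. If its norm is below $1/\sigma$, the design has margin $\sigma$ with all $p_i=1$.

\subsection{The Threshold Is Optimal}

\begin{theorem}\label{th:tight}
Fix $q\ge1$ and $1\le\sigma<\sqrt{2q}$. There is a menu of two index pairs, both with $\nu<0<\rho$, for which the following holds. For networks with arbitrary port dimensions, in which every subsystem has this menu and $q$ wirings that are lines (or points), it is NP-hard to distinguish these cases:
\begin{enumerate}
\item some design has margin $\sigma$;
\item every choice of certificates and rows has a witness.
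\end{enumerate}
\end{theorem}
\begin{proof}
Choose integers $1\le g\le k$ such that $f\triangleq1-g/k$ satisfies $1/(2q)<f<\sigma^{-2}$. Then choose a rational $\lambda>1$ and an integer $L\ge4$ with
\begin{equation}\label{eq:constants}
\lambda\sqrt f+2/L<1/\sigma,\qquad\lambda(1-2/L)\ge1 .
\end{equation}
The menu consists of $(c^0,r^0)\triangleq(-1,L)$ and $(c^1,r^1)\triangleq(1-L^2,L^2)$. Both have $c<0$ and $r>|c|$.

\emph{Construction.} Take a formula as in Lm.~\ref{lm:sat} with $d=2q$, and name the values $(m,j)\in\N_q\times\{0,1\}$. Each variable $v$ becomes a subsystem. Its port has one idle coordinate, and two coordinates $o,o'$ for each occurrence $o$ of $v$ in a literal. Let $\bar y_o$ be the mean of the $k$ unprimed output coordinates of the clause containing $o$. Let $\mathbf e_o^1$ and $\mathbf e_o^0$ be the unit vectors of $o$ and $o'$, respectively.

For a value $(m,j)$, let $O_v^{m,j}$ be the set of occurrences of the literal ``$v\ne(m,j)$''. Define
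\[
M_v^{m,j}y\triangleq(1-jL^2)y_v+\lambda r^j\sum_{o\in O_v^{m,j}}\bar y_o\,\mathbf e_o^j .
\]
Wiring $m$ is $\{(1-s)M_v^{m,0}+sM_v^{m,1}:s\in\R\}$. The construction takes polynomial time.

\emph{Case 1.} Suppose an assignment makes at most $k-g$ literals false in each clause. If $v$ has value $(m,j)$, give it the row $M_v^{m,j}$ and the certificate $(c^j,r^j)$. The normalized matrix is the sum of a diagonal matrix with entries in $\{0,2/L\}$ and a matrix $T$. This matrix $T$ writes $\lambda\bar y_o$ into a separate coordinate for each false occurrence $o$. Since $\bar y_o^2$ is at most the mean of the squared unprimed coordinates of its clause,
\[
|Ty|^2\le\lambda^2\,\frac{k-g}k\,|y|^2=\lambda^2f|y|^2 .
\]
By \eqref{eq:constants}, the design has margin $\sigma$.

\emph{Case 2.} Suppose the formula is unsatisfiable. Let subsystem $v$ use wiring $m_v$, parameter $s_v$ and certificate $j_v$. On its idle coordinate the row acts as multiplication by $1-s_vL^2$. That coordinate is a witness unless $|1-s_vL^2-c^{j_v}|<r^{j_v}$. We may therefore assume that, for every $v$,
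\begin{equation}\label{eq:idle}
j_v=0\ \Rightarrow\ s_v<2/L,\qquad j_v=1\ \Rightarrow\ s_v>0 .
\end{equation}

The assignment $v\mapsto(m_v,j_v)$ makes all literals of some clause false. Let $y$ be the indicator vector of the unprimed coordinates of this clause. Then $\bar y_o=1$ for its occurrences and $\bar y_o=0$ for all others. Every occurrence of $v$ in the clause belongs to $O_v^{m_v,j_v}$. If $j_v=1$, then
\[
u_v-c^1y_v=r^1\big(1+s_v(\lambda-1)\big)y_v ,
\]
whose norm is at least $r^1|y_v|$ by \eqref{eq:idle}. If $j_v=0$, the primed coordinates of $u_v-c^0y_v$ have norm $(1-s_v)\lambda r^0|y_v|$. This is at least $r^0|y_v|$ by \eqref{eq:constants} and \eqref{eq:idle}. Thus $y$ is a witness, and Lm.~\ref{lm:sat} completes the proof.
\end{proof}

\subsection{Every Non-Convex Gain Region Is Hard}
The next theorem is the converse of Prop.~\ref{pr:convex}. The menu is fixed and is not part of the input.

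\begin{theorem}\label{th:dichotomy}
Let $\D$ be any menu with a non-convex gain region. There is $\sigma>1$ for which the two cases of Th.~\ref{th:tight} are NP-hard to distinguish. This holds for networks in which every subsystem has menu $\D$, port dimension ten, at most eight neighbors, and a single wiring that is a line.
\end{theorem}
\begin{proof}
\emph{Step 1: a gap in a supporting line.} Each nonempty vertical section of $\Omega$ is an interval symmetric about $\R$. If $\Omega$ contained the boundary of its convex hull, it would therefore equal that hull. So some boundary point of the hull is outside $\Omega$. Take a supporting line $\ell$ at this point. The point lies in the convex hull of the compact set $\Omega\cap\ell$. Hence there are distinct $\lambda^0,\lambda^1\in\Omega\cap\ell$ with no point of $\Omega$ strictly between them. In particular, $\ell$ is not vertical. By Lm.~\ref{lm:tangent}, exactly one menu disc $D(c^j,r^j)$ contains $\lambda^j$.

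\emph{Step 2: forcing a binary choice.} For $s\in\R$, put
\begin{align*}
g_1(s)&\triangleq(1-s)\lambda^0+s\lambda^1,\\
g_2(s)&\triangleq(1-s)c^0+s\lambda^1,\\
g_3(s)&\triangleq(1-s)\lambda^0+sc^1 .
\end{align*}
For $0<s<1$ we have $g_1(s)\notin\Omega$. The centers lie strictly on the inner side of $\ell$, so $g_2(s)\notin\Omega$ for $s>1$ and $g_3(s)\notin\Omega$ for $s<0$. Consequently, if a menu disc $D(c,r)$ contains all three values, then $(s,c,r)=(j,c^j,r^j)$ for some $j\in\{0,1\}$.

\emph{Step 3: rational data.} Choose a rational affine function $\kappa$ and rationals $b^0,b^1$ with
\[
|\kappa(j)-c^j|\le r^j/100,\qquad|b^j-3r^j/8|\le r^j/100 .
\]
Put $\beta^0(s)\triangleq b^0(1-s)$ and $\beta^1(s)\triangleq b^1s$. Then $\kappa(j)-c^j+3\beta^j(j)\ge1.08\,r^j$. By continuity, there is $\eta>0$ such that
\begin{equation}\label{eq:violated}
\kappa(s)-c+3\beta^j(s)>r
\end{equation}
whenever $(s,c,r)$ is within $\eta$ of $(j,c^j,r^j)$.

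Replace each $g_l$ by an affine function $\tilde g_l$ whose values $\tilde g_l(j)$ have rational real and imaginary parts, lie in the interior of $D(c^j,r^j)$, and are within $\delta$ of $g_l(j)$. We claim that for small $\delta$, if a menu disc $D(c,r)$ contains all three $\tilde g_l(s)$, then $(s,c,r)$ is within $\eta$ of one of the two triples. Otherwise, take counterexamples with $\delta\to0$. Their parameters $s$ are bounded, because $\Omega$ is bounded and $\lambda^0\ne\lambda^1$. Since $\D$ is compact, a limit point contradicts Step~2. Fix such a $\delta$ and such functions $\tilde g_l$.

\emph{Step 4: reduction from $(3,4)$-SAT.} Each variable becomes a subsystem whose row depends affinely on a parameter $s$. Six port coordinates form three copies of $\C$, on which the row acts as multiplication by $\tilde g_1(s)$, $\tilde g_2(s)$ and $\tilde g_3(s)$. Each occurrence $o$ of the variable receives one of the other four coordinates. If $o$ lies in clause $C$ and its literal is false at the value $j$, set
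\[
u_o=\kappa(s)y_o+\beta^j(s)\sum_{\tilde o\in C}y_{\tilde o}.
\]
On unused coordinates the row acts as $\kappa(s)$.

Given a satisfying assignment, use $(s,c,r)=(j,c^j,r^j)$ for a variable of value $j$. After a permutation, the normalized matrix is block diagonal. The complex blocks have norms $|\tilde g_l(j)-c^j|/r^j<1$, and the unused coordinates contribute at most $0.01$. A clause has at most two false literals, so its block has norm at most $0.01+0.385\sqrt6<1$. These bounds do not depend on the formula, and they give a margin $\sigma>1$.

Now let the formula be unsatisfiable, and fix any certificates and rows. If some $\tilde g_l(s)$ lies outside the chosen disc, a vector in that copy of $\C$ is a witness. Otherwise Step~3 assigns a value $j$ to each variable, and some clause is false under this assignment. By \eqref{eq:violated}, the indicator vector of its three coordinates is a witness.
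\end{proof}

\subsection{Prescribed and Free Entries}
The preceding reductions tie several gains to one parameter. Exact design is hard without such ties as well. In the next result the menu is a segment of index pairs, so the problem would be an LMI if all gains were prescribed.

\begin{proposition}\label{pr:pattern}
Let every menu be the segment of pairs $(\nu,\rho)$ from $(-\frac12,\frac{15}2)$ to $(-\frac16,\frac76)$, with arbitrary port dimensions. Deciding whether a certified design exists is NP-hard, even if two self-feedback gains per subsystem are free and all other gains are prescribed.
\end{proposition}
\begin{proof}
By \eqref{eq:cr}, the menu is given by $c\in[-3,-1]$ and $r^2=15+(c+2)^2$. Given a 3-uniform hypergraph, make each vertex a subsystem. Give it two coordinates on which its row is a $2\times2$ block with free diagonal entries and off-diagonal entries $3.99$. For each hyperedge and each sign, add one coordinate to each of the three vertices, and couple these coordinates by $-2\I\pm1.08\,\one\one^\T$. Write $\epsilon_v\triangleq-2-c_v$.

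Given a proper 2-coloring, let $\epsilon_v=\pm1$ according to the color, so that $r_v=4$. Set the free entries to $c_v$. For each hyperedge and either sign,
\[
1.08\sum_v\frac1{4\mp\epsilon_v}\le1.08\Big(\frac23+\frac15\Big)<1 .
\]
Hence $\|\diag(\epsilon_v)\pm1.08\,\one\one^\T\|<4$, and the design is certified.

Conversely, a certified design has $r_v>3.99$, since otherwise a coordinate of the $2\times2$ block is a witness. Hence $|\epsilon_v|>0.95$. Suppose all $\epsilon_v$ of a hyperedge had the same sign. Then $\one$ on the block of that sign would be a witness, because $3.24+0.95>4$. So the signs form a proper 2-coloring.
\end{proof}

\subsection{Matrix-Valued Indices}
In \cite[As.~3]{Source}, scalar supply blocks are introduced as a technical convenience. The finite threshold depends on them. Consider supply rates $|u-cy|^2-y^\T\Pi y$ with $\Pi>0$, and say that a design has margin $\sigma$ if
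\begin{equation}\label{eq:matrix}
\sigma^2\sum_ip_i|u_i-c_iy_i|^2<\sum_ip_i\,y_i^\T\Pi_iy_i,\quad\forall y\ne0 .
\end{equation}
For $\Pi_i=r_i^2\I$, this is Def.~\ref{df:margin} with rescaled multipliers.

\begin{proposition}\label{pr:matrix}
For every $\sigma\ge1$ there are two such supply rates, with diagonal $2\times2$ matrices $\Pi$, for which the following holds. If every subsystem chooses between them and has a single wiring that is a line, it is NP-hard to distinguish networks having a design with margin $\sigma$ from networks having no certified design.
\end{proposition}
\begin{proof}
We encode satisfiability as the avoidance of cycles, in the spirit of \cite{Papadimitriou}. Fix a rational $0<\eta<1/(6\sigma)$, and number the port coordinates $0$ and $1$. Supply rate $j\in\{0,1\}$ has $c=-1-4j$. Its matrix $\Pi$ has entry $1$ at coordinate $j$ and entry $\eta^{-4}$ at the other coordinate.

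Given a $(3,4)$-SAT formula, make each occurrence of a literal a subsystem. The graph $\mathcal E_0$ consists of one directed triangle per clause. The graph $\mathcal E_1$ has arcs in both directions between contradictory occurrences. With $\beta^0(s)\triangleq2(1-s)$ and $\beta^1(s)\triangleq2s$, the wiring of $v$ is
\[
u_v^j=-(1+4s_v)y_v^j+\beta^j(s_v)\sum_{(v',v)\in\mathcal E_j}y_{v'}^j,\quad j\in\{0,1\}.
\]

Consider a certified design in which $v$ uses supply rate $j_v$. Evaluate \eqref{eq:matrix} at the unit vector of coordinate $j_v$ of $v$:
\[
16p_v(s_v-j_v)^2+\sum_{(v,v')\in\mathcal E_{j_v}}p_{v'}\beta^{j_v}(s_{v'})^2<p_v .
\]
Thus $|s_v-j_v|<1/4$, and $\beta^{j_v}(s_v)>1$, for all $v$. It follows that $p$ strictly decreases along each arc of $\mathcal E_j$ whose ends both use rate $j$. Such arcs cannot form a cycle. So every clause has an occurrence using rate $1$, and no two of the occurrences using rate $1$ are contradictory. The formula is satisfiable.

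Conversely, given a satisfying assignment, put $s_v=j_v=1$ for true occurrences and $s_v=j_v=0$ for false ones. The self-feedback terms cancel in $u_v-c_vy_v$, and an arc of $\mathcal E_j$ has nonzero gain only if its head uses rate $j$. Call such an arc \emph{strong} if its tail also uses rate $j$. There are no strong arcs in $\mathcal E_1$, and at most one in each triangle. Put $p_v=\eta^2$ at heads of strong arcs and $p_v=1$ elsewhere.

Consider the map from $(\sqrt{p_v}\,\Pi_v^{1/2}y_v)_v$ to $(\sqrt{p_v}(u_v-c_vy_v))_v$. A strong arc gives the entry $2\eta$. Any other arc gives at most $2\eta^2/\eta=2\eta$. Each row and column has at most three nonzero entries, so the norm of the map is at most $6\eta<1/\sigma$.
\end{proof}

\begin{remark}
The lower bounds also hold for the $L_2$-gain problem of \cite{Source}, in which $w_i$ is added to $u_i$ and $\Psi=\diag(-\I,\gamma^2\I)$. Setting $w=0$ turns a certified design for that problem into one for the stability problem. In the other direction, the designs constructed above have slack independent of the instance. They therefore keep their margin once all $p_i$ are multiplied by a large constant and $\gamma$ is a large constant.
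\end{remark}

\begin{remark}
These are statements about design from certificates. If linear models are pooled and full states are transmitted, one can dispense with indices and synthesize a block-diagonal Lyapunov function directly. That option is unavailable when only certificates are known.
\end{remark}

\section{Data-Driven Hierarchical Design}\label{sec:data}
Suppose the subsystems are linear and are known through noisy data, with a quadratic disturbance bound and data matrices of full row rank, as in \cite[As.~4 and 5]{Source}. Menus valid for all consistent models can be computed with the matrix S-lemma \cite{Waarde}, \cite[Prop.~6]{Source}. The remaining difficulty is that the distributed control signal enters through an unknown input matrix. Thus
\[
M_i=H_i+B_iJ_i,
\]
where $H_i$ is known and the gain $J_i$ ranges over a union of $q$ affine sets $\mathcal J_i^m$. The consistent models form a bounded matrix ellipsoid \cite{Bisoffi}, so $B_i$ ranges over a set
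\[
\mathcal B_i=\{\hat B_i+F_i\Delta G_i:\|\Delta\|\le1\}
\]
computed from the data. We say that a design has \emph{robust margin} $\sigma$ if there are symmetric matrices $\Gamma_i$ with $\sum_i\Gamma_i<W(p)$ and
\begin{equation}\label{eq:robust}
\sigma^2p_ir_i^{-2}\G(H_i+B_iJ_i-c_iE_i)<\Gamma_i,\quad\forall B_i\in\mathcal B_i .
\end{equation}
Robust margin $1$ implies the specification for all consistent models. As the next proof shows, \eqref{eq:robust} amounts to one uncertainty multiplier per subsystem.

\begin{proposition}\label{pr:data}
Let the menus be finite. Consider the LMI problem in $\pi_{ia},\tau_{ia}>0$, $\bar J_{ia}\in\pi_{ia}\mathcal J_i^{m(a)}$ and $\Gamma_{ia}$ given by $\sum_{i,a}\Gamma_{ia}<W(p)$ and
\begin{equation}\label{eq:datalmi}
\bm{\sigma^{-2}\pi_{ia}r_{ia}^2\I-\tau_{ia}F_iF_i^\T&Z_{ia}&\0\\
\star&\Gamma_{ia}&\bar J_{ia}^\T G_i^\T\\
\star&\star&\tau_{ia}\I}>0,
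\end{equation}
where $p_i\triangleq\sum_a\pi_{ia}$ and $Z_{ia}\triangleq\pi_{ia}(H_i-c_{ia}E_i)+\hat B_i\bar J_{ia}$. This problem is feasible whenever a design with robust margin $\sigma$ exists. For any solution, applying \eqref{eq:round} to $J_{ia}\triangleq\bar J_{ia}/\pi_{ia}$ gives a design with robust margin $\sigma/\sqrt{2q}$.
\end{proposition}
\begin{proof}
Petersen's lemma \cite{Petersen} states that $X+U\Delta V+(U\Delta V)^\T>0$ for all $\|\Delta\|\le1$ if and only if $X-\tau UU^\T-\tau^{-1}V^\T V>0$ for some $\tau>0$. Together with Schur complements, it shows that \eqref{eq:datalmi} holds for some $\tau_{ia}$ if and only if
\[
\sigma^2\pi_{ia}r_{ia}^{-2}\G(H_i+B_iJ_{ia}-c_{ia}E_i)<\Gamma_{ia},\quad\forall B_i\in\mathcal B_i .
\]
Feasibility follows as in Th.~\ref{th:main}: since $\mathcal B_i$ is bounded, the unused options can be given arbitrarily small $\pi_{ia}$ and $\Gamma_{ia}$.

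The selected option and the coefficients $\alpha_a$ do not depend on $B_i$. Since $\sum_a\alpha_a=1$, the gain $J_i=\sum_a\alpha_aJ_{ia}$ is admissible, and $H_i+B_iJ_i=\sum_a\alpha_a(H_i+B_iJ_{ia})$. Hence \eqref{eq:key} holds for every $B_i\in\mathcal B_i$. This gives \eqref{eq:robust} with $\sigma/\sqrt{2q}$ in place of $\sigma$ and $\Gamma_i=\sum_a\Gamma_{ia}$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{DC Microgrid Control}
In the microgrid model of \cite[Sec.~V]{Source}, the port input of generator $i$ is $B_i\sum_jK_{ij}y_j+w_i$. The line conductances prescribe the first row of each $K_{ij}$. The second row is free on permitted communication links and zero elsewhere. These constraints satisfy As.~\ref{as:rows} with $q=1$, and \eqref{eq:margin} has the same form in continuous time.

Theorem~\ref{th:main} therefore applies to any line network, communication graph and finite menus. If some choice of indices and distributed gains achieves $L_2$-gain $\gamma$ with margin $\sqrt2$, then \eqref{eq:lmi} and \eqref{eq:round} achieve $\gamma$ on the same communication graph.

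\subsection{Subsystems on Each Side of the Classification}
Consider $x(t+1)=Ax(t)+u(t)$ with $y=x$ and no further local feedback. When $A+c\I$ is Schur stable, the largest valid radius at center $c$ is the minimum over $|z|=1$ of the smallest singular value of $(z-c)\I-A$. Call it $r(c)$, and take as menu its graph over a nondegenerate compact interval of such centers.

If $A$ is normal with eigenvalues $\lambda_l$, then
\[
r(c)=1-\max_l|\lambda_l+c|.
\]
This function is concave, so Prop.~\ref{pr:convex} solves the joint problem exactly.

If $A=\left[\begin{smallmatrix}0&h\\0&0\end{smallmatrix}\right]$ with $h>0$, then
\[
r(c)=\tfrac12\Big(\sqrt{h^2+4(1+c)^2}-h\Big),\qquad-1<c<0 .
\]
This function is strictly convex with slope in $(0,1)$, and it gives $\nu<0<\rho$ for $c$ near zero. By Rm.~\ref{rm:frontier}, the gain region is not convex. Five decoupled copies of this system have the same menu, so Th.~\ref{th:dichotomy} applies to networks of such ten-dimensional subsystems.

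\section{Conclusion}\label{sec:end}
For finite menus of scalar certificates and one affine constraint set per row, a gain margin of $\sqrt2$ reduces the joint design of passivity indices and interconnection to one LMI. In this generality no smaller margin admits a polynomial-time method, unless $\mathrm{P}=\mathrm{NP}$. Convexity of the gain region separates the menus that allow an exact convex formulation from those that are NP-hard with ten-dimensional ports.

The sharp lower bound uses two-entry menus, tied gains and unbounded port dimension. We have not determined whether a smaller threshold holds for convex sets of index pairs, for pure sparsity constraints, or for scalar ports.

\end{document}
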